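\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\di}[1]{\langle #1\rangle}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Limits of Periodic Event-triggered Control: A Diophantine Criterion for Input-to-state Stabilization of Power-law Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Periodic event-triggered control (PETC) reads the plant output only at the ticks of a clock. This paper determines which repeating clocks permit global input-to-state stabilization of the incrementally quadratic oscillator $\ddot y+y^{2n+1}=u+w$, $n=1,2,\dots$, from exact samples of $y$. If the clock repeats the intervals $h_1,\dots,h_r$, then a stabilizing controller exists if and only if $\lambda^{1/n}\max_i\operatorname{dist}(\lambda h_i,\Z)\to\infty$ as $\lambda\to\infty$. A zero-order hold on the same clock then suffices, and the best gain for large disturbances is found up to constants. It follows that no output feedback PETC design works for this plant, and neither does any clock with at most $n+1$ different interval lengths, however short. Almost every clock with $n+2$ intervals works, however long they are. With $r\geq n+2$ intervals, the smallest possible growth exponent of the gain from disturbance to oscillation amplitude is $(r-1)/(r-1-n)$.
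\end{abstract}

\section{Introduction}

A digital controller sees its plant only at sampling times. In periodic event-triggered control (PETC) these times are equally spaced, and a triggering rule selects the samples that are transmitted \cite{heemels}. Designs usually start from a continuous-time controller that makes the loop input-to-state stable (ISS), and then choose a sampling period small enough to retain that property.

Several results justify this procedure for nonlinear output feedback: \cite{wang} gave hybrid Lyapunov conditions for networked systems; \cite{pepe} treated globally Lipschitz systems under fast sampling; Xu, Tahir and A\c{c}\i kme\c{s}e \cite{xu} gave an impulsive system design, together with linear matrix inequalities (LMIs) for the incrementally quadratic systems of \cite{acikmese}. This last class admits monotone nonlinearities of arbitrary growth. The conditions of \cite{xu} are only sufficient. It is natural to ask whether better conditions, triggering rules or controllers could cover every plant in the class that has a continuous-time observer-based design and, if not, what else must change.

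Related limitations have been studied from several directions: \cite{mazenc} showed that unobserved finite escape can prevent global output feedback stabilization; \cite{kalman} identified the pathological sampling periods of linear systems; \cite{kreisselmeier,hamidoglu} avoided them with nonuniform patterns, the latter by means of Kronecker's theorem; \cite{ammar} studied the preservation of nonlinear observability under sampling on compact manifolds; \cite{baranowski} found local noise amplification laws near singular sampling schedules; \cite{mirkin} showed that, in linear $H^\infty$ control with a freely designed sampler and hold, the attainable performance depends only on the longest interval. None of these results decides which clocks allow global ISS of a forward complete plant that is not globally Lipschitz.

This paper settles that question for the oscillators $\ddot y+y^{2n+1}=u+w$ with exact position samples and clocks that repeat a finite pattern. There are three contributions. (i) A lower bound on the ISS gain of every causal controller is proved in terms of simultaneous Diophantine approximation of the sampling intervals. The bound is infinite for periodic sampling, so the output feedback results of \cite{xu} cannot be extended to these plants. (ii) Whenever the bound is finite at all disturbance levels, a zero-order hold controller on the same clock is shown to achieve ISS and to attain the bound, up to constants, for large disturbances. (iii) The least number of different intervals is shown to be exactly $n+2$, and the optimal gain exponent is computed for each number of intervals.

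That a periodic clock misses certain free oscillations is the nonlinear form of pathological sampling, and no novelty is claimed for it. The new point is that irrational interval ratios, which remove those free oscillations, are not enough: a bounded disturbance can still hide arbitrarily large oscillations unless the ratios are sufficiently hard to approximate.

\emph{Notation.} The distance from $z\in\R$ to the nearest integer is $\di{z}$. The Euclidean norm is $\|\cdot\|$ and the essential supremum norm is $\|\cdot\|_\infty$. The projection of $\R$ onto $[-Y,Y]$ is $\operatorname{sat}_Y$. The letters $C,c$ stand for positive constants that depend only on $n$ and the clock and may change from line to line; numbered constants are fixed. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in \cite{kellett}.

\section{Problem Statement}

For an integer $n\geq1$, consider the plant
\begin{equation}\label{plant}
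\dot x_1=x_2,\qquad \dot x_2=-x_1^{2n+1}+u+w,\qquad y=x_1,
\end{equation}
with control input $u$ and measurable, essentially bounded disturbance $w$. This is the robot arm of \cite[Example 2]{xu} with $\sin q$ replaced by $p(q)=q^{2n+1}$. Since $p$ is increasing, its increments satisfy the incremental quadratic constraint $\delta q\,\delta p\geq0$.

With continuous measurements the plant is easy to control. Take
\[
\dot{\hat x}_1=\hat x_2+2(y-\hat x_1),\qquad \dot{\hat x}_2=-p(y)+u+y-\hat x_1,\qquad u=-\hat x_1-\hat x_2,
\]
which has the form used in \cite[Section 4.2]{xu}. The error $\hat e=x-\hat x$ obeys a Hurwitz linear system driven by $w$. Define
\[
\Phi(q)=\frac{q^{2n+2}}{2n+2},\qquad H(x)=\frac{x_2^2}{2}+\Phi(x_1).
\]
Then $V=H+\frac12x_1x_2+\frac34x_1^2$ satisfies
\[
\dot V=-\tfrac12(x_1^2+x_2^2+x_1^{2n+2})+(x_2+\tfrac12x_1)(\hat e_1+\hat e_2+w)\leq-cV+C(\|\hat e\|^2+w^2).
\]
Thus the continuous-time loop is ISS with a linear gain, and the standing assumptions of \cite[Section 4.2]{xu} hold.

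A \emph{clock} is a list of positive numbers $h_1,\dots,h_r$, used cyclically. With $T=h_1+\dots+h_r$, its sampling times are $t_{jr+i}=jT+h_1+\dots+h_i$ for $j\geq0$ and $0\leq i<r$. Each interval $[jT,(j+1)T]$ is a \emph{cycle} and contains $r+1$ sampling times. The \emph{rank} of the clock is the dimension of the span of $h_1,\dots,h_r$ over $\Q$. It is at most the number of different interval lengths.

Write $y_k=y(t_k)$. A \emph{controller} is any rule that assigns to $(y_0,\dots,y_k)$ a bounded measurable input on $(t_k,t_{k+1}]$. It is a \emph{zero-order hold (ZOH) controller} if that input is always a constant $u_k$. No regularity, memory bound or uniform input bound is imposed. Once its internal state is initialized, each output feedback PETC scheme of \cite{xu} is a ZOH controller with $r=1$, whatever its triggering functions are. A ZOH controller that runs for a whole number of cycles is called a \emph{program}, and time is measured from its start when it is analyzed.

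The size of the state is measured by its \emph{amplitude}
\[
a(x)=\big(x_1^{2n+2}+(n+1)x_2^2\big)^{1/(2n+2)},\qquad\text{so that}\quad H=\Phi(a),\quad |x_1|\leq a,\quad |x_2|\leq a^{n+1}.
\]
This is the largest value of $|y|$ on the free oscillation through $x$. Write $a(t)=a(x(t))$.

\begin{definition}\label{def}
A controller \emph{achieves ISS with gain} $\gamma\in\mathcal K_\infty$ if there is $\beta\in\mathcal{KL}$ such that
\begin{equation}\label{iss}
a(t)\leq\beta(a(0),t)+\gamma(\|w\|_\infty)
\end{equation}
for all $x(0)$, $w$ and $t\geq0$. The \emph{asymptotic gain} $\gamma_\infty(s)\in[0,\infty]$ of a controller is the supremum of $\limsup_{t\to\infty}a(t)$ over all $x(0)$ and all $\|w\|_\infty\leq s$.
\end{definition}

Since $a$ is continuous, positive definite and proper, replacing it by $\|x\|$ changes the gain but not the property. Estimate \eqref{iss} concerns the plant state only. It follows from the closed-loop property in \cite[Theorems 2 and 4]{xu} by starting the observer at zero, and it implies $\gamma_\infty\leq\gamma$.

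Three questions are addressed. \emph{1) For which clocks can ISS be achieved? 2) What is the smallest gain for large disturbances? 3) How many different sampling intervals are needed?}

\section{Lower Bounds on the Disturbance Gain}

This section constructs large oscillations that no controller can see. It uses the classical amplitude and phase coordinates of \eqref{plant} (see, e.g., \cite{dieckerhoff}).

Let $S$ solve $S''+S^{2n+1}=0$ with $S(0)=0$ and $S'(0)=(n+1)^{-1/2}$, and let $\varpi$ be its first positive zero. Then $S$ is odd, $S(\theta+\varpi)=-S(\theta)$, and $S^{2n+2}+(n+1)S'^2=1$. Since $S$ is concave on $[0,\varpi]$ and $S(\varpi/2)=1$,
\begin{equation}\label{concave}
|S(\theta)|\geq2\di{\theta/\varpi}.
\end{equation}
For $x\neq0$, write $x_1=aS(\theta)$ and $x_2=a^{n+1}S'(\theta)$. Then \eqref{plant} becomes
\begin{equation}\label{polar}
\frac{d}{dt}a^{n+1}=(n+1)S'(\theta)(u+w),\qquad \dot\theta=a^n-a^{-n-1}S(\theta)(u+w).
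\end{equation}
In particular, solutions exist for all time. Define
\begin{equation}\label{chi}
D(\alpha)=\alpha\max_{1\leq i\leq r}\di{\alpha^nh_i/\varpi},\qquad \chi(s)=\sup\{\alpha>0\mid D(\alpha)\leq s\},\quad s>0.
\end{equation}
It will turn out that a force of order $D(\alpha)$ suffices to hide an oscillation of large amplitude $\alpha$. The function $\chi$ is nondecreasing, possibly infinite, and satisfies $\chi(s)\geq2s$ because $D(\alpha)\leq\alpha/2$. It is finite everywhere if and only if $D(\alpha)\to\infty$, that is,
\begin{equation}\label{dio}
\lim_{\lambda\to\infty}\ \lambda^{1/n}\max_{1\leq i\leq r}\di{\lambda h_i}=\infty.
\end{equation}
For integers $d\geq n+2$, put $\mu_d=(d-1)/(d-1-n)$.

\begin{lemma}\label{lemnumber}
Let $d$ be the rank of the clock.
\begin{itemize}
\item[(i)] If $d\leq n+1$, then \eqref{dio} fails. If $d\geq n+2$, then $\limsup_{s\to\infty}\chi(s)/s^{\mu_d}>0$.
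\item[(ii)] If $r\geq n+2$, then \eqref{dio} holds for Lebesgue almost every $(h_1,\dots,h_r)$. For the clock $h_i=2^{(i-1)/r}h$ with any $h>0$, one has $\chi(s)\leq Cs^{\mu_r}$ for $s\geq1$.
\end{itemize}
\end{lemma}

\begin{proof}
Three classical facts are used \cite[Chapters I, V and VII]{cassels}. For $m\geq2$ and real $\xi_2,\dots,\xi_m$, let $\Delta(N)=\max_i\di{N\xi_i}$, where $N$ is a positive integer.
\begin{itemize}
\item (Dirichlet) $\Delta(N)\leq N^{-1/(m-1)}$ for infinitely many $N$.
\item (Perron) If $1,\xi_2,\dots,\xi_m$ is a basis of a real number field, then $\inf_NN^{1/(m-1)}\Delta(N)>0$.
\item (Borel--Cantelli) If $\eta>1/(m-1)$, then for almost every $\xi$, $\Delta(N)\geq N^{-\eta}$ for all large $N$.
\end{itemize}

(i) Choose positive $g_1,\dots,g_d$ such that each $h_i$ is an integer combination of them, and take $\alpha^n=\varpi N/g_1$. If $d=1$, then $D(\alpha)=0$. Otherwise Dirichlet's theorem with $\xi_i=g_i/g_1$ gives
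\begin{equation}\label{dirichlet}
D(\alpha)\leq C\alpha^{1-n/(d-1)}\quad\text{along a sequence }\alpha\to\infty.
\end{equation}
Both claims follow.

(ii) Put $\xi_i=h_i/h_1$ and $\lambda=\alpha^n/\varpi$, and let $N$ be an integer nearest to $\lambda h_1$. Then $\di{N\xi_i}\leq\di{\lambda h_i}+\xi_i\di{\lambda h_1}$, so $D(\alpha)\geq c\alpha\Delta(N)$ for large $\alpha$. Taking $1/(r-1)<\eta<1/n$ shows that $D(\alpha)\to\infty$ for almost every clock. For the stated clock, $1,\xi_2,\dots,\xi_r$ is a basis of $\Q(2^{1/r})$, so $D(\alpha)\geq c\alpha^{1/\mu_r}$ for large $\alpha$.
\end{proof}

\begin{lemma}\label{lemhide}
There is $C_0\geq1$ with the following property. If $|z_k|\leq Y$ for all $k\geq0$ and $\alpha\geq C_0(1+Y)$, then $\ddot y+y^{2n+1}=f$ has a solution with $y(t_k)=z_k$ and $a(t_k)=\alpha$ for all $k$, for some $f$ with $\|f\|_\infty\leq C_0(D(\alpha)+Y)$.
\end{lemma}

\begin{proof}
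Choose $\psi_k\in[-\varpi/2,\varpi/2]$ with $\alpha S(\psi_k)=z_k$. By \eqref{concave}, $|\psi_k|\leq\varpi Y/(2\alpha)$. Let $N_0=0$, and let $N_{k+1}-N_k$ be an integer nearest to $\alpha^n(t_{k+1}-t_k)/\varpi$. Put $\theta_k=N_k\varpi+(-1)^{N_k}\psi_k$. Then $\alpha S(\theta_k)=z_k$, and the phase defects $\delta_k=\theta_{k+1}-\theta_k-\alpha^n(t_{k+1}-t_k)$ satisfy
\[
|\delta_k|\leq\varpi(D(\alpha)+Y)/\alpha\leq2\varpi.
\]
Fix a smooth function $\phi$ on $[0,1]$ that equals $0$ near $0$ and $1$ near $1$. On $[t_k,t_{k+1}]$ define
\[
\theta(t)=\theta_k+\alpha^n(t-t_k)+\delta_k\,\phi\Big(\frac{t-t_k}{t_{k+1}-t_k}\Big).
\]
These pieces join smoothly. If $C_0$ is large, then $\alpha^n/2\leq\dot\theta\leq2\alpha^n$. Hence $\rho=\dot\theta^{1/n}$ satisfies $|\dot\rho|+|\ddot\rho|\leq C\alpha^{1-n}|\delta_k|$, and $\rho=\alpha$ near every $t_k$. For $y=\rho S(\theta)$, differentiation gives
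\[
\dot y=\dot\rho S(\theta)+\rho^{n+1}S'(\theta),\qquad f:=\ddot y+y^{2n+1}=\ddot\rho S(\theta)+(n+2)\rho^n\dot\rho S'(\theta).
\]
Thus $y(t_k)=z_k$, $a(t_k)=\alpha$, and $|f|\leq C\alpha|\delta_k|\leq C(D(\alpha)+Y)$.
\end{proof}

\begin{theorem}\label{thmlower}
Consider the plant \eqref{plant} with any clock. There is $C$ such that:
\begin{itemize}
\item[(i)] if a controller achieves ISS with gain $\gamma$, then $\gamma(Cs)\geq\chi(s)$ for all $s\geq C_0$;
\item[(ii)] every ZOH controller satisfies $\gamma_\infty(Cs)\geq\chi(s)$ for all sufficiently large $s$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that some closed-loop solution has samples $z_k$ and input $u^0$, both bounded by $Y$. Let $s\geq C_0(1+Y)$, and take any $\alpha\geq s$ with $D(\alpha)\leq s$. The supremum of such $\alpha$ is $\chi(s)$. The solution in Lemma \ref{lemhide} has the same samples $z_k$, to which the controller responds with $u^0$. It is therefore a closed-loop solution for the disturbance $w=f-u^0$, and $\|w\|_\infty\leq(2C_0+1)s$. Since $a(t_k)=\alpha$ for all $k$,
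\[
\gamma_\infty((2C_0+1)s)\geq\chi(s).
\]

Now consider the solution with $x(0)=0$ and $w=0$. In case (i) it vanishes identically by \eqref{iss}, so its input vanishes almost everywhere and $Y=0$ can be used. In case (ii), if this solution is unbounded, then $\gamma_\infty\equiv\infty$. If it is bounded, then so is its input, because
\[
(t_{k+1}-t_k)u_k=x_2(t_{k+1})-x_2(t_k)+\int_{t_k}^{t_{k+1}}x_1^{2n+1}\,dt.\qedhere
\]
\end{proof}

\begin{remark}
A periodic clock has rank one, so $\chi\equiv\infty$. No sampling period, triggering rule, observer or feedback law can then give ISS. By (ii), a ZOH controller cannot even give a finite asymptotic gain at all disturbance levels, even if it probes the plant persistently. This does not contradict \cite[Theorem 4]{xu}. In the notation used there, every multiplier of $p$ has $M_{22}\geq0$, and the LMI has the diagonal entry $\sigma_2M_{22}$ in a row containing $H_6^\top\neq0$, so it is infeasible. Theorem \ref{thmlower} shows that no less conservative condition can repair this.
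\end{remark}

\begin{remark}
The proofs of Lemma \ref{lemhide} and Theorem \ref{thmlower} use only that each sampling interval belongs to $\{h_1,\dots,h_r\}$. They remain valid if the controller chooses the next interval from this set on the basis of past samples.
\end{remark}

\section{Input-to-state Stabilization with the Optimal Gain}

This section shows that the obstruction in Theorem \ref{thmlower} is the only one. The controller has three parts: a static feedback that damps oscillations of moderate size, a program that removes a large oscillation when a bound on its amplitude is known, and a supervisor that finds such a bound.

Two estimates are needed throughout. The first is a converse of Lemma \ref{lemhide}.

\begin{lemma}\label{lembasic}
\begin{itemize}
\item[(i)] There is $C_1\geq1$ with the following property. If $z\geq1$, $|u+w|\leq z$ on a cycle, and $|y_k|\leq z$ at its $r+1$ sampling times, then $a(t)\leq\chi(C_1z)$ on that cycle.
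\item[(ii)] If a program lasts $N$ cycles and satisfies $|u|\leq UR^{2n+1}$ with $R\geq1$, then throughout the program $a(t)\leq a(0)+C_{N,U}(R+\|w\|_\infty/R)$, where $C_{N,U}$ depends only on $N$, $U$, $n$ and the clock.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\alpha$ be the amplitude at some time in the cycle. Since $\chi(s)\geq2s$, it suffices to treat $\alpha>(1+2T\sqrt{n+1})z$. By \eqref{polar}, $|a(t)^{n+1}-\alpha^{n+1}|\leq T\sqrt{n+1}\,z$ on the cycle. Hence $a(t)\geq\alpha/2$ and $|a(t)^n-\alpha^n|\leq Cz/\alpha$, and so $|\dot\theta-\alpha^n|\leq Cz/\alpha$. At the sampling times, \eqref{concave} gives $\di{\theta/\varpi}\leq z/\alpha$. Taking differences yields $\di{\alpha^nh_i/\varpi}\leq Cz/\alpha$ for every $i$, that is, $D(\alpha)\leq Cz$.

(ii) Let $\bar a$ be the largest amplitude during the program. One has $\dot H=x_2(u+w)$, and the work done by $u$ on $[t_k,t]\subset[t_k,t_{k+1}]$ is $u_k(y(t)-y_k)$. Therefore
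\[
\bar a^{2n+2}\leq a(0)^{2n+2}+C_{N,U}\big(R^{2n+1}\bar a+\|w\|_\infty\bar a^{n+1}\big).
\]
If $\bar a\geq R$, divide by $\bar a^{2n+1}$. If $\bar a<R$, the claim holds with any $C_{N,U}\geq1$.
\end{proof}

\subsection{Damping by a Static Feedback}

Delayed positive position feedback is known to damp linear oscillators \cite{abdallah}. Here the hold supplies the delay. For $\bar Y\in(0,\infty]$, consider
\begin{equation}\label{static}
u_k=\Psi'(y_k),\qquad \Psi(q)=\frac12\int_0^q\operatorname{sat}_{\bar Y}(z)^{2n+1}\,dz,
\end{equation}
and let $W(x)=H(x)-\Psi(x_1)$. The function $\Psi$ is convex and $0\leq\Psi\leq\Phi/2$, so $H/2\leq W\leq H$.

\begin{lemma}\label{lemstatic}
Under \eqref{static}, for $t\in[0,T]$,
\begin{equation}\label{staticbound}
W(x(t))\leq W(x(0))+\int_0^tx_2w\,d\tau,\qquad a(t)\leq2a(0)+C_2\max\{1,\|w\|_\infty\},
\end{equation}
where $C_2$ is independent of $\bar Y$. If the clock has rank at least $3$, $w=0$, $x(0)\neq0$, and $|y_k|\leq\bar Y$ for $0\leq k\leq r$, then $W(x(T))<W(x(0))$.
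\end{lemma}

\begin{proof}
For $t\in[t_k,t_{k+1}]$,
\[
W(x(t))-W(x(t_k))=-\big[\Psi(y(t))-\Psi(y_k)-\Psi'(y_k)(y(t)-y_k)\big]+\int_{t_k}^tx_2w\,d\tau.
\]
The bracket is nonnegative by convexity, which proves the first inequality. The largest amplitude $\bar a$ on the cycle then satisfies $\bar a^{2n+2}\leq2a(0)^{2n+2}+C\|w\|_\infty\bar a^{n+1}$, which gives the second.

For the last claim, suppose that $W(x(T))=W(x(0))$. Since $\Psi$ is strictly convex on $[-\bar Y,\bar Y]$, all samples in the cycle equal $y_0$, and $u=y_0^{2n+1}/2$ is constant. Conservation of $H-ux_1$ shows that each $x(t_k)$ is one of the points $(y_0,\pm x_2(0))$. The solution is not an equilibrium, since that would require $x_2(0)=0$ and $y_0^{2n+1}=u$, hence $x(0)=0$. Because $\Phi(q)-uq$ is strictly convex and proper, the solution is periodic, with some minimal period $P$. Thus $t_0,\dots,t_r\in P\Z\cup(\tau+P\Z)$ for some $\tau$. All $h_i$ lie in $P\Z+\tau\Z$, so the rank is at most $2$.
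\end{proof}

\subsection{Removing a Large Oscillation}

The results of this subsection hold for every clock. A large oscillation goes through many periods between two samples, so its phase must be steered before its energy can be removed. For $\Lambda>0$ and $L=\Lambda^n$, the substitution
\begin{equation}\label{scale}
(x_1,x_2,t,u,w)\mapsto(x_1/\Lambda,\ x_2/\Lambda^{n+1},\ Lt,\ u/\Lambda^{2n+1},\ w/\Lambda^{2n+1})
\end{equation}
preserves \eqref{plant}, divides the amplitude by $\Lambda$, and replaces the clock by $Lh_1,\dots,Lh_r$.

For constant $u$ and $w=0$, the quantity $E=H-ux_1$ is conserved. If $(E,u)$ is near $(0,1)$, its level set is a periodic orbit with turning points $q_-(E,u)$ near $0$ and $q_+(E,u)$ near $(2n+2)^{1/(2n+1)}>1$. Let $\nu(E,u)$ be the reciprocal of its period. Let $\vartheta(x,u)\in\R/\Z$ be the fraction of a period that has elapsed since the left turning point. These functions are smooth, and so is $x$ as a function of $(\vartheta,E,u)$.

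The next lemma says that increasing $u$ raises the frequency, at whichever point of the orbit the change is made.

\begin{lemma}\label{lemtwist}
There are $\kappa\in(0,1/4]$ and a compact interval $I$ such that, on $\mathcal N=\{|E|\leq2\kappa,\ |u-1|\leq2\kappa\}$, the functions above are defined, $q_+\geq1+\kappa$, $[q_-,q_+]\subset I$, and
\[
\partial_u\nu-q\,\partial_E\nu\geq c>0\qquad\text{for all }q\in I.
\]
\end{lemma}

\begin{proof}
Interpolation at $q_-$ and $q_+$ gives
\[
E+uz-\Phi(z)=(z-q_-)(q_+-z)Q,\qquad Q=\frac1{2n+2}\sum_{i+j+k=2n}q_-^iz^jq_+^k.
\]
With $z=q_-\cos^2\psi+q_+\sin^2\psi$, the period is $2\sqrt2\int_0^{\pi/2}Q^{-1/2}\,d\psi$. For each $\psi$, $Q$ is a polynomial in $q_-,q_+$ with nonnegative coefficients, and those of $q_-q_+^{2n-1}$ and $q_+^{2n}$ are positive. At $q_-=0<q_+$, the period therefore has negative partial derivatives with respect to both $q_-$ and $q_+$. Differentiating $\Phi(q_\pm)-uq_\pm=E$ gives
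\[
(\partial_u-q\,\partial_E)q_\pm=\frac{q_\pm-q}{q_\pm^{2n+1}-u}.
\]
Since $q_-^{2n+1}<u<q_+^{2n+1}$, for $q\in[q_-,q_+]$ these two numbers are nonnegative and not both zero. Hence $\partial_u\nu-q\,\partial_E\nu>0$ at $(E,u)=(0,1)$ for all such $q$. Continuity and compactness finish the proof.
\end{proof}

\begin{lemma}\label{lemsweep}
For every $\delta>0$ there are positive constants $N_\delta,B,c_\delta,L_\delta$ with the following property. For $L\geq L_\delta$ and $|\bar u-1|\leq\kappa$, there is a program on the clock $Lh_1,\dots,Lh_r$, called a \emph{sweep about} $\bar u$, that lasts $N_\delta$ cycles and always satisfies $|u-\bar u|\leq B/L$. If
\[
\bar E:=H(x(0))-\bar ux_1(0)\in[-\kappa,\kappa],\qquad\|w\|_\infty\leq c_\delta/L^2,
\]
then $|H-\bar ux_1-\bar E|\leq B/L$ throughout the sweep, and every point of $[q_-(\bar E,\bar u),q_+(\bar E,\bar u)]$ is within $\delta$ of a sample taken at the end of a cycle. The program does not depend on $\bar E$.
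\end{lemma}

\begin{proof}
Let $\ell\geq2$ be an integer and $M=\ell^2$. Let $v_1,\dots,v_M$ list each of $0,1/\ell,\dots,(\ell-1)/\ell$ exactly $\ell$ times in a row. For any $\omega\in\R$, one of these values $v$ satisfies $\omega+v\in[1/\ell,2/\ell)+\Z$, and $\ell$ steps of that size go around the circle. Hence, whatever $\omega$ is, the points
\begin{equation}\label{dense}
j\omega+v_1+\dots+v_j,\qquad1\leq j\leq M,
\end{equation}
come within $2/\ell$ of every point of $\R/\Z$.

A \emph{block} with guess $\hat E\in[-\kappa,\kappa]$ lasts $M$ cycles. Let $\hat\nu_E,\hat\nu_u$ be the partial derivatives of $\nu$ at $(\hat E,\bar u)$. Set $J=0$ at the start of the block, and in its $j$th cycle apply
\begin{equation}\label{dither}
u_k=\bar u+\frac{b_k}L,\qquad b_k=\frac{v_j/T-\hat\nu_EJ_k}{\hat\nu_u-y_k\hat\nu_E},\qquad J_{k+1}=J_k+b_k(y_{k+1}-y_k),
\end{equation}
where the samples are first projected onto $I$. The sweep runs one block for each guess in a finite $\zeta$-net of $[-\kappa,\kappa]$. The parameter $\ell$ will be chosen first, then $\zeta$ and $c_\delta\leq1$, and then $L_\delta$. In this proof, constants in $O(\cdot)$ may depend on $\ell$ but not on $\zeta$, $c_\delta$ or $L$.

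By Lemma \ref{lemtwist}, $b_k$ and $J_k$ are $O(1)$ for any samples. The state is bounded as long as $|H-\bar ux_1|\leq2\kappa$, and
\begin{equation}\label{work}
\frac d{dt}(H-\bar ux_1)=\frac{b_k}L\dot y+x_2w.
\end{equation}
Each sampling interval has length at most $LT$, so it contributes $O(1/L)$ to the integral of \eqref{work}. The total drift and $|u-\bar u|$ are thus at most $B/L$, with $B$ depending on $\ell$ and $\zeta$ but not on $L$. For large $L$, this bound therefore holds during the whole sweep, $(H-ux_1,u)$ stays in $\mathcal N$, and the projection onto $I$ has no effect.

Consider a block with $|\hat E-\bar E|\leq\zeta$, and let $E^0$ be the value of $H-\bar ux_1$ at its start. By \eqref{work}, while $u_k$ is applied,
\[
E_k(t):=H-u_kx_1=E^0+\frac{J_k-b_ky_k}L+O(c_\delta/L).
\]
Put $\eta=c_\delta+\zeta+(1+B)/L$. Taylor expansion, the bound $|E^0-\hat E|\leq\zeta+B/L$, and \eqref{dither} give
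\begin{align*}
L\nu(E_k(t),u_k)&=L\nu(E^0,\bar u)+\hat\nu_E(J_k-b_ky_k)+\hat\nu_ub_k+O(\eta)\\
&=L\nu(E^0,\bar u)+v_j/T+O(\eta).
\end{align*}
Moreover,
\[
\frac d{dt}\vartheta(x,u_k)=\nu(E_k(t),u_k)+w\,\partial_{x_2}\vartheta,\qquad\vartheta(x,u_k)=\vartheta(x,\bar u)+O(1/L).
\]
A cycle has length $LT$. Hence $\vartheta(x,\bar u)$ advances by $\omega+v_j+O(\eta)$ in the $j$th cycle of the block, where $\omega=LT\nu(E^0,\bar u)$. For small $\zeta,c_\delta$ and large $L$, the accumulated error over $M$ cycles is below $1/\ell$. By \eqref{dense}, the phases at the ends of these cycles come within $3/\ell$ of every point of the circle. Finally, $x_1$ is Lipschitz in $(\vartheta,E,u)$ with a constant $C$ independent of $\ell$. The samples thus come within $C(3/\ell+B/L)$ of every point of $[q_-(\bar E,\bar u),q_+(\bar E,\bar u)]$. Take $\ell\geq6C/\delta$ and $L$ large.
\end{proof}

\begin{lemma}\label{lemhalf}
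There are $N,U,c_0>0$ and $R_*\geq1$ such that for every $R\geq R_*$ there is a program $\mathcal P_R$ of $N$ cycles that always satisfies $|u|\leq UR^{2n+1}$, and for which
\[
a(0)\leq R,\quad\|w\|_\infty\leq c_0R\quad\Longrightarrow\quad a(NT)\leq R/2.
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=\kappa/2\leq1/8$, so that $2\Phi(\varepsilon)\leq\varepsilon/4$. Fix $\delta\in(0,\kappa]$ with $\Phi(\varepsilon/4)+7\delta\leq\Phi(\varepsilon/2)$, and put $l_*=\lceil\varepsilon/(4\delta)\rceil+2$, $N=(l_*+2)N_\delta$ and $c_0=c_\delta/\varepsilon$. Apply \eqref{scale} with $\Lambda=R/\varepsilon$. The hypotheses become $a(0)\leq\varepsilon$ and $\|w\|_\infty\leq c_\delta/L^2$, and the goal is $H\leq\Phi(\varepsilon/2)$. The program is as follows, with stopping tests made at the ends of cycles.
\begin{itemize}
\item[1)] Run a sweep about $1$, and stop it at the first sample $y_*\geq1$.
\item[2)] Put $\bar u=1-y_0/y_*$. Run sweeps about $\bar u$, numbered $l=0,\dots,l_*$. Leave this step as soon as a sample in sweep $l$ satisfies $y\leq-\varepsilon/4+l\delta$.
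\item[3)] Apply $u=0$ until $N$ cycles have elapsed in total.
\end{itemize}
If $|y_0|>\varepsilon$, or if step 1 ends without finding $y_*$, go directly to step 3. Then $|u|\leq2$ in all cases when $L$ is large, which gives $U=2/\varepsilon^{2n+1}$.

Assume the hypotheses, and let $H_0=H(x(0))\in[0,\Phi(\varepsilon)]$. Since $|H_0-y_0|\leq\kappa$ and $q_+\geq1+\kappa$, Lemma \ref{lemsweep} shows that $y_*$ is found. Then $|\bar u-1|\leq\varepsilon$, and at that time
\[
H-\bar ux_1=(H-y_*)+y_0=H_0+O(1/L).
\]
For large $L$, Lemma \ref{lemsweep} applies in turn to each sweep of step 2, so this relation persists throughout that step.

Let $q_*=q_-(H_0,\bar u)$. Since $H_0\geq0$ and $\Phi(q_*)-\bar uq_*=H_0$, one has $0\geq q_*\geq-2\Phi(\varepsilon)\geq-\varepsilon/4$. For large $L$, each complete sweep in step 2 has a tested sample that is at most $q_*+2\delta$. The step therefore stops no later than in the first sweep whose threshold is at least $q_*+2\delta$, and it stops at a sample $y<q_*+3\delta$. At that time
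\[
H=H_0+\bar uy+O(1/L)\leq\Phi(q_*)+6\delta+O(1/L).
\]
In step 3 the disturbance changes $H$ by $O(1/L)$. For large $L$, that is, for large $R$, the final energy is at most $\Phi(\varepsilon/4)+7\delta\leq\Phi(\varepsilon/2)$.
\end{proof}

For $R\geq R_*$, let $\mathcal E_R$ be the program that runs $\mathcal P_R,\mathcal P_{R/2},\mathcal P_{R/4},\dots$ for as long as the subscript is at least $R_*$. It lasts at most $C\log(2R)$ units of time.

\begin{lemma}\label{lemepisode}
Let $s=\|w\|_\infty$. During $\mathcal E_R$, one has $a(t)\leq a(0)+C(R+s)$. If $a(0)\leq R$, then the final amplitude is at most $C_3\max\{1,s\}$.
\end{lemma}

\begin{proof}
Summing Lemma \ref{lembasic}(ii) over the scales $2^{-i}R\geq R_*\geq1$ proves the first claim. Let $a(0)\leq R$. If $s\leq c_0R'$ at every scale $R'$ that is used, then Lemma \ref{lemhalf} gives a final amplitude below $R_*$. Otherwise, let $R'$ be the first scale with $s>c_0R'$. When $\mathcal P_{R'}$ starts, the amplitude is at most $R'<s/c_0$. The remaining program is $\mathcal E_{R'}$, so the first claim bounds the final amplitude by $Cs$.
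\end{proof}

\subsection{Output Feedback Design}

It remains to choose the scale $R$ without knowing $x$ or $\|w\|_\infty$. The geometric increase used below follows the zooming idea from quantized control \cite{liberzon}. It is capped by the bound of Lemma \ref{lembasic}(i), which keeps the gain optimal.

\begin{theorem}\label{thmupper}
Consider the plant \eqref{plant} with a clock that satisfies \eqref{dio}. Then there is a ZOH controller that achieves ISS with a gain satisfying $\gamma(s)\leq C\chi(Cs)$ for all $s\geq1$.
\end{theorem}

\begin{proof}
By \eqref{dio}, $\chi$ is finite. By Lemma \ref{lemnumber}, the rank is at least $n+2\geq3$.

\emph{Step 1: the controller.} Put $\bar Y=4C_3+C_2+R_*$ and $C_4=C_1(1+\bar Y^{2n})$. The constant $K>1$ is fixed below. The controller works in rounds $j=0,1,\dots$, starting with $R_{-1}=0$. Round $j$ begins with a \emph{listening cycle}, in which \eqref{static} is applied. Let $Y_j$ be the largest $|y_k|$ among the $r+1$ samples of that cycle. If $Y_j\leq\bar Y$, the round is \emph{silent}: set $R_j=\chi(C_4\bar Y)$ and end the round. Otherwise set
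\[
R_j=\min\{KR_{j-1}+Y_j,\ \chi(C_4Y_j)\}\geq Y_j>R_*,
\]
run $\mathcal E_{R_j}$, and end the round.

Let $s=\|w\|_\infty$, $\sigma=\bar Y\max\{1,s\}$ and $G=\chi(C_4\sigma)\geq\sigma$. Let $a_j$ be the amplitude at the end of listening cycle $j$. By Lemma \ref{lembasic}(i),
\begin{equation}\label{listen}
a(t)\leq\chi(C_4\max\{Y_j,\sigma\})\quad\text{on listening cycle }j.
\end{equation}
By Lemmas \ref{lembasic}(ii) and \ref{lemepisode}, there is $C_5$, independent of $K$, such that $a(t)\leq a(0)+C_5\sigma$ on listening cycle $0$, and
\begin{equation}\label{growth}
a(t)\leq a_j+C_5(R_j+\sigma)\quad\text{between the ends of listening cycles }j\text{ and }j+1.
\end{equation}
Take $K=1+4C_5$.

\emph{Step 2: a global bound.} Call round $j$ \emph{loud} if $Y_j>\sigma$, and \emph{successful} if it runs $\mathcal E_{R_j}$ with $R_j\geq a_j$. Then:
\begin{itemize}
\item[(a)] In a round that is not loud, $a_j\leq G$ and $R_j\leq G$. By \eqref{listen} and \eqref{growth}, $a(t)\leq CG$ during this round and the next listening cycle.
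\item[(b)] The round after a successful round $j$ is not loud, because Lemma \ref{lemepisode} and \eqref{staticbound} give $Y_{j+1}\leq(2C_3+C_2)\max\{1,s\}\leq\sigma$.
\item[(c)] In a loud round, $R_j>\sigma$ and $a_j\leq\chi(C_4Y_j)$. So either the round is successful, or $R_j=KR_{j-1}+Y_j<a_j$.
\end{itemize}
Consider a maximal run of consecutive loud rounds, beginning with round $i$. Put $A=G$ if $i\geq1$, and $A=G+a(0)$ if $i=0$. The amplitude on listening cycle $i$ is at most $CA$. If round $j$ of the run is unsuccessful, then by (b) so are rounds $i,\dots,j$. Thus (c) and \eqref{growth} give
\[
a_j\leq a_i+2C_5\sum_{l=i}^{j-1}R_l\leq a_i+\frac{2C_5}{K-1}R_j\leq a_i+\frac{a_j}2.
\]
Hence $K^{j-i}\leq R_j<a_j\leq2a_i\leq CA$. Only the last round of the run can be successful, so the run has at most $C\log(2A)$ rounds. By \eqref{growth}, the amplitude is at most $CA$ on each of its listening cycles. Therefore $R_j\leq KR_{j-1}+Y_j\leq CA$ also in a successful last round. It follows that $a(t)\leq CA$ during the whole run, and that the run lasts at most $C\log^2(2A)$ units of time. Combining this with (a), and treating $a(0)\leq G$ and $a(0)>G$ separately, gives
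\begin{equation}\label{global}
a(t)\leq C_6G+\begin{cases}C_6a(0),&t\leq C_6\log^2(2+a(0)),\\0,&\text{otherwise.}\end{cases}
\end{equation}

\emph{Step 3: small disturbances.} Let $s\leq1$. Then $\sigma=\bar Y$, $G$ is a constant, and each round is either loud or silent. Put $\Omega=\{x\mid W(x)\leq\Phi(C_3)\}$, so that $\{a\leq C_3\}\subset\Omega\subset\{a\leq2C_3\}$. A successful round ends in $\Omega$ by Lemma \ref{lemepisode}. A round that starts in $\Omega$ is silent by \eqref{staticbound}. A loud round $j$ that follows a silent round is successful by (c), since $R_{j-1}=G$ and \eqref{growth} gives $a_j\leq(1+2C_5)G\leq KR_{j-1}$.

Fix $\varepsilon\in(0,\Phi(C_3)]$. There is $\delta\in(0,1]$ such that, if $s\leq\delta$, every silent round, with time measured from its start, satisfies
\begin{equation}\label{silent}
\max_{0\leq t\leq T}W(x(t))\leq W(x(0))+\varepsilon/2,\qquad W(x(T))\leq\max\{W(x(0))-\delta,\ \varepsilon\}.
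\end{equation}
Indeed, $a(t)\leq G$ on such a round, so the first inequality follows from \eqref{staticbound} for small $\delta$. It implies the second when $W(x(0))\leq\varepsilon/2$. Suppose that the second fails along a sequence $\delta\to0$. By compactness and continuous dependence, there is then a silent round with $w=0$ and $W(x(T))\geq W(x(0))\geq\varepsilon/2$. This contradicts Lemma \ref{lemstatic}.

Let $s\leq\delta$. By Step 2, a silent round starts within time $C\log^2(2+a(0))$, and $W\leq\Phi(G)$ at its start. From then on, rounds have bounded length. Either a loud round occurs, and it ends in $\Omega$, or \eqref{silent} brings the state into $\Omega$ within $\lceil\Phi(G)/\delta\rceil$ rounds. Once a round starts in $\Omega$, all later rounds start in $\Omega$ and are silent, again by \eqref{silent}. After $\lceil\Phi(C_3)/\delta\rceil$ more rounds, $W\leq2\varepsilon$ forever. If $W(x(0))\leq\varepsilon$, then $W\leq2\varepsilon$ for all $t\geq0$.

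\emph{Step 4: the ISS estimate.} By Step 3, there is a sequence $1\geq\delta_1>\delta_2>\dots\to0$ with the following property. If $s\leq\delta_l$, then $a(t)\leq1/l$ for all $t\geq0$ when $a(0)\leq\delta_l$, and for all $t$ beyond some time $\tau_l(\varrho)$ when $a(0)\leq\varrho$. Since $\chi$ is finite and nondecreasing with $\chi(s)\geq2s$, one can choose $\gamma\in\mathcal K_\infty$ such that
\[
\gamma(\delta_{l+1})\geq1/l\ \ (l\geq1),\qquad\gamma(s)\geq C_6\chi(C_4\bar Y\max\{1,s\})\ \ (s\geq\delta_1),
\]
and $\gamma(s)\leq C\chi(Cs)$ for $s\geq1$. Let $\beta_0(\varrho,t)$ be the supremum of $\max\{a(t')-\gamma(\|w\|_\infty),0\}$ over $t'\geq t$, $a(0)\leq\varrho$ and all $w$. It is finite by \eqref{global}, nondecreasing in $\varrho$, and nonincreasing in $t$. For each $l$, it is at most $1/l$ if $\varrho$ is small enough, and also if $t$ is large enough for the given $\varrho$. To see this, use Step 3 on the ranges $s\leq\delta_l$ and $\delta_{i+1}\leq s\leq\delta_i$ with $i<l$, and use \eqref{global} on $s\geq\delta_1$. A function with these properties is bounded above by a $\mathcal{KL}$ function \cite{kellett}, which proves \eqref{iss}.
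\end{proof}

\subsection{The Number of Sampling Intervals}

The three questions of Section 2 can now be answered together.

\begin{theorem}\label{thmmain}
Consider the plant \eqref{plant} and a clock $h_1,\dots,h_r$ of rank $d$.
\begin{itemize}
\item[(i)] The following are equivalent: some controller achieves ISS; some ZOH controller achieves ISS; some ZOH controller has $\gamma_\infty(s)<\infty$ for all $s$; condition \eqref{dio} holds. In that case, for $s\geq C$, every ISS gain is at least $\chi(s/C)$, and some ZOH controller has an ISS gain at most $C\chi(Cs)$.
\item[(ii)] ISS cannot be achieved if $d\leq n+1$. For each $r\geq n+2$, it can be achieved for almost every clock.
\item[(iii)] If $d\geq n+2$, then every ISS gain satisfies
\[
\limsup_{s\to\infty}\frac{\gamma(s)}{s^{(d-1)/(d-1-n)}}>0.
\]
For $r\geq n+2$ and any $h>0$, the clock $h_i=2^{(i-1)/r}h$ has rank $r$ and admits a ZOH controller that achieves ISS with $\gamma(s)\leq Cs^{(r-1)/(r-1-n)}$ for $s\geq1$. No clock with $r$ intervals allows a smaller exponent.
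\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Theorems \ref{thmlower} and \ref{thmupper}, since \eqref{dio} fails exactly when $\chi(s)=\infty$ for all large $s$. Parts (ii) and (iii) then follow from Lemma \ref{lemnumber}, because $d\leq r$ and $\mu_d$ decreases with $d$.
\end{proof}

\begin{remark}
Theorem \ref{thmupper} establishes that the lower bound is sharp; it is not proposed as a practical design. Its controller uses every sample, has large constants, and assumes exact measurements and timing. Exact timing is inherent in the problem, since clocks of rank one are dense. In particular, no clock whose intervals are all multiples of one processor tick permits global ISS of \eqref{plant}.
\end{remark}

\section{Examples}

\begin{example}
Let $n=1$, so that the plant is the Duffing oscillator $\ddot y+y^3=u+w$ and $\varpi\approx3.708$. With a sampling period $h$, the free oscillations of amplitude $N\varpi/h$, $N=1,2,\dots$, that start at $y=0$ vanish at every sample. For $h=0.1$, the smallest has amplitude about $37.08$.

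With two intervals of irrational ratio, no nonzero free oscillation vanishes at every sample. Nevertheless, $D$ is bounded along an unbounded sequence by \eqref{dirichlet}. Disturbances of one fixed size can therefore hide arbitrarily large oscillations, whatever the ratio is.

With the three intervals $h$, $2^{1/3}h$, $2^{2/3}h$, ISS can be achieved for every $h>0$, with an amplitude gain of order $s^2$ for large $s$. Since $\|x\|\leq a+a^2$, the Euclidean gain is of order $s^4$. No clock with three intervals allows a smaller Euclidean exponent, because the solutions of Lemma \ref{lemhide} with $Y=0$ have $\|x(t_k)\|=\alpha^2/\sqrt2$ and, along the sequence in \eqref{dirichlet}, need only $\|w\|_\infty\leq C\sqrt\alpha$. The continuous-time controller of Section 2 has a linear gain.
\end{example}

\begin{example}
Keep the intervals $h$, $2^{1/3}h$, $2^{2/3}h$, let $n\geq2$, and apply $u_k=y_k^{2n+1}/2$. For $w=0$, Lemma \ref{lemstatic} with $\bar Y=\infty$ shows that $W$ is a proper, strict Lyapunov function for the continuous map $x(0)\mapsto x(T)$, and that $W$ never exceeds its value at the start of the cycle. The origin is therefore globally asymptotically stable for every $h>0$. Yet no controller on this clock achieves ISS, since its rank is $3\leq n+1$. If $n\geq3$, then \eqref{dirichlet} and Lemma \ref{lemhide} show more: in this globally asymptotically stable loop, arbitrarily small disturbances sustain arbitrarily large oscillations from suitable initial states.
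\end{example}

\section{Conclusion}

For the power-law oscillators \eqref{plant} with exact position samples, the repeating clocks that permit global ISS were characterized by a Diophantine condition, and the optimal gain for large disturbances was determined up to constants. These plants are incrementally quadratic and have a simple continuous-time observer-based design, but no improvement of the output feedback PETC conditions in \cite{xu} can cover them. The clock itself has to change, and the least number of different intervals for a spring of degree $2n+1\geq3$ is $n+2$.

\end{document}
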